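# A logarithmic barrier for multiscale support vector regression and other convex losses on bounded domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Lu and Zhong introduced the $\epsilon$-insensitive loss into the multiscale method with compactly supported Sobolev kernels in order to resist noise. We show that no convex loss resists Gaussian noise well. Consider $N$ observations on $n\asymp\log N$ quasi-uniform levels with fixed refinement ratio and overlap. For all convex losses and parameters fixed in advance, the worst-case mean squared error over smooth targets is at least $c/n^{d+1}$. It is at least $c/(n\log^d n)$ if the kernel is nonnegative and the refinement ratio is small. For support vector regression (SVR), even an oracle choice of the parameters gives no algebraic rate in $N$. If each level has its own observations, the kernel is nonnegative and the overlap is large enough, SVR attains the order $1/n$. In that setting no a priori parameter sequence with bounded cut-offs achieves $o(1/n)$ for even one target in the native space.

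**Keywords:** multiscale analysis; support vector regression; radial basis functions; lower bounds

**AMS Subject Classifications:** 65D15; 62G08; 46E22

## 1. Introduction

Compactly supported radial basis functions give sparse systems, but narrow supports approximate poorly [1,2]. Floater and Iske [3] addressed this by correcting the residual on finer and finer point sets with shrinking supports. Wendland [4] proved convergence on bounded domains for interpolation and for penalized least squares. Adaptive and greedy versions are analysed in [5,6], again by deterministic error bounds.

Building on the single-scale analysis in [7], Xu, Lu and Zhong [8] replaced the squared loss by Vapnik's loss $|x|_\epsilon=\max\{|x|-\epsilon,0\}$ to avoid over-fitting. For noise bounded by $\delta$, and under smallness conditions, their Theorem 5.2 bounds the error after $n$ levels by $C(p^n\|f\|_{H^\tau}+\delta/(1-p))$ with $p<1$. Their experiments use random noise and favour the new loss. Random noise can be averaged out, and the minimax error of nonparametric regression decays like a power of the sample size [9]. One may therefore hope that a better loss, or better parameters, would turn the term $\delta$ into such a rate.

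We prove that this is impossible. Let level $k$ have $N_k$ sites and support radius $\eta_k$, with geometrically decreasing radii, and put
$$M=\sum_{k=1}^nN_k\eta_k^d .$$
On a Lipschitz domain, $M$ is comparable to the average number of kernel supports covering a point, that is, to the cost of evaluating the approximation. For arbitrary convex losses fixed in advance and Gaussian noise of variance $\sigma^2$, Theorem 4.1 gives a worst-case mean squared error of at least
$$c\min\{1,\ \sigma^2/(ML^d)\}.$$
The factor $L$, defined in (7), is logarithmic in the number of levels and the overlap when the kernel is nonnegative and the radii shrink fast enough. In the setting of [8], $M$ is only of order $\log N$. Section 5 treats a posteriori parameter choices for SVR. It also shows, for disjoint data sets and under the conditions stated there, that $1/\log N$ is the exact order.

The main tool is a locality estimate that holds for every convex loss and survives all subsequent levels. For interpolation on one level, exponential localization was obtained in [10] from the decay of inverses of band matrices [11]. It was extended to arbitrary subsets of the sites in [5, Lemma 3.4], with a rate that deteriorates as the overlap grows. We combine the monotonicity of subgradients with the exponential weights of Combes and Thomas [12], and obtain a rate that depends only on the kernel. The statistical step uses the usual hypercube of bumps and Fano's inequality [9,13]. The upper bound rests on stochastic approximation in the sense of Robbins and Monro [14]. For a single scale, related limitations of kernel methods appear in [15,16]. We know of no earlier lower bound for the multiscale method with random noise.

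Section 2 fixes the setting. Section 3 proves the locality estimate, Section 4 the general lower bound, and Section 5 the results specific to SVR.

## 2. Preliminaries and algorithm

### 2.1. Kernels and native spaces

Write $\widehat u(\omega)=\int u(x)e^{-ix\cdot\omega}dx$. Let $\Phi$ be real, even, continuous and supported in the closed unit ball of $\mathbb R^d$, with
$$c_1(1+|\omega|^2)^{-\tau}\le\widehat\Phi(\omega)\le c_2(1+|\omega|^2)^{-\tau},\qquad \tau>d/2. \tag{1}$$
The Wendland functions $\Phi_{d,\ell}$, $\ell\ge1$, are nonnegative examples [2]. For $0<\eta_k\le1$, the function $\Phi_k=\eta_k^{-d}\Phi(\cdot/\eta_k)$ is the reproducing kernel of $H^\tau(\mathbb R^d)$ under the norm
$$\|u\|_{\Phi_k}^2=(2\pi)^{-d}\int\frac{|\widehat u(\omega)|^2}{\widehat\Phi(\eta_k\omega)}\,d\omega\asymp\|u\|^2_{L^2(\mathbb R^d)}+\eta_k^{2\tau}\|u\|_{H^\tau(\mathbb R^d)}^2 .$$
For $\mu\in(0,1)$ define
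$$\Lambda^2=\sup_{0<r\le\mu}\ \sup_\omega\frac{\widehat\Phi(\omega)}{\widehat\Phi(r\omega)}\in[1,c_2/c_1].$$
If $\eta_{k+1}\le\mu\eta_k$, then
$$\|u\|_{\Phi_{k+1}}\le\Lambda\|u\|_{\Phi_k}. \tag{2}$$

**Lemma 2.1.** *If $\Phi\ge0$, there is $\mu_0=\mu_0(\Phi)>0$ such that $\Lambda=1$ for all $\mu\le\mu_0$.*

*Proof.* The difference $\widehat\Phi(0)-\widehat\Phi(\omega)=\int\Phi(x)(1-\cos\omega\cdot x)\,dx$ lies between $c\min\{|\omega|^2,1\}$ and $C|\omega|^2$. So for any fixed $W$ and all small $r$, we have $\widehat\Phi(r\omega)\ge\widehat\Phi(\omega)$ on $|\omega|\le W$. For $|\omega|>W$, (1) gives $\widehat\Phi(\omega)/\widehat\Phi(r\omega)\le(c_2/c_1)(r^2+W^{-2})^\tau$. This is at most $1$ for large $W$ and small $r$. □

### 2.2. Multiscale algorithm with convex losses

Let $X_1,\dots,X_n\subset\Omega$ be finite sets. They may be nested, disjoint or neither. The set $X_k$ has $N_k$ points, fill distance $h_k$ and minimal distance $q_k$ between points. Put
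$$X=\bigcup_kX_k,\qquad N=|X|,\qquad \bar\nu=\max\{1,\max_k\eta_k/q_k\}.$$

**Assumption 2.2.**

- **A1** $\Omega\subset\mathbb R^d$ is a bounded domain and $\Phi$ is as in Section 2.1.
- **A2** $\eta_1\le1$ and $\eta_{k+1}\le\mu\eta_k$, with $\mu\in(0,1)$.
- **A3** The data are $y_z=f(z)+\xi_z$, $z\in X$, where the $\xi_z$ are independent with a common density $\pi$.

The *standard setting* is that of [8]. It adds:

- **A4** $\Omega$ is Lipschitz, $h_{k+1}=\mu h_k$, $h_k\le c_qq_k$, and $\eta_k=\nu h_k$ with $\nu\ge1$.

Under A4 we have $N_k\asymp h_k^{-d}$, $M\asymp\nu^dn$ and $\bar\nu\le\max\{1,c_q\nu\}$. For fixed $h_1$, $n$ is of order $\log N$.

A *scheme* is a deterministic family of proper, lower semicontinuous, convex functions $\ell_{k,z}:\mathbb R\to(-\infty,\infty]$, indexed by $1\le k\le n$ and $z\in X_k$.

**Algorithm 1.** Set $f_0=0$. For $k=1,\dots,n$, compute
$$s_k=\arg\min_{s\in H^\tau(\mathbb R^d)}\ \sum_{z\in X_k}\ell_{k,z}\big(y_z-f_{k-1}(z)-s(z)\big)+\tfrac12\|s\|_{\Phi_k}^2,\qquad f_k=f_{k-1}+s_k .$$

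Regularization parameters are absorbed in the losses. The SVR method of [8] corresponds to $\ell_{k,z}=|\cdot|_{\epsilon_k}/(2\gamma_kN_k)$. Interpolation, penalized least squares, and the Huber and quantile losses are also included.

Evaluation on $X_k$ maps $H^\tau(\mathbb R^d)$ onto $\mathbb R^{N_k}$. Hence the minimizer exists, is unique, and satisfies
$$s_k=\sum_{z\in X_k}\alpha_z\Phi_k(\cdot-z),\qquad \alpha_z\in\partial\ell_{k,z}\big(y_z-f_k(z)\big). \tag{3}$$
We write $e_k=f-f_k$ and $\|\cdot\|=\|\cdot\|_{L^2(\Omega)}$.

## 3. Multiscale method with perturbed observation data

This section is deterministic, and each level may receive its own data vector. We first note that there is $C_0=C_0(\Phi)\ge1$ with
$$|\widehat\Phi(\omega+ib)-\widehat\Phi(\omega)|\le C_0|b|\,\widehat\Phi(\omega),\qquad \omega,b\in\mathbb R^d,\ |b|\le1. \tag{4}$$
Indeed, let $\chi\in C_c^\infty$ equal $1$ on the unit ball, and put $\chi_b(x)=(e^{b\cdot x}-1)\chi(x)$. The left side of (4) is $(2\pi)^{-d}|\widehat\chi_b*\widehat\Phi|(\omega)$, and $|\widehat\chi_b(\zeta)|\le C|b|(1+|\zeta|)^{-2\tau-d-1}$. By (1), $\widehat\Phi(\omega-\zeta)\le C(1+|\zeta|)^{2\tau}\widehat\Phi(\omega)$. Integration in $\zeta$ gives (4).

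**Lemma 3.1.** *Let $u\in H^\tau(\mathbb R^d)$ have compact support, and let $s=\sum_{z\in X_k}\alpha_z\Phi_k(\cdot-z)$ satisfy*
$$\alpha_z\,(u+s)(z)\le0\qquad\text{for every }z\in X_k.$$
*If $w(x)=e^{b\cdot(x-x_*)}$ and $\vartheta:=C_0\eta_k|b|<1$, then*
$$\|w(u+s)\|_{\Phi_k}\le(1-\vartheta^2)^{-1/2}\|wu\|_{\Phi_k}.$$

*Proof.* All norms and inner products are those of $\Phi_k$. Put $v=w(u+s)$ and $g=\sum_z\alpha_zw(z)\Phi_k(\cdot-z)$. Then
$$\widehat{ws}(\omega)=\widehat g(\omega)\,\frac{\widehat\Phi(\eta_k\omega+i\eta_kb)}{\widehat\Phi(\eta_k\omega)},$$
so (4) gives $\|ws-g\|_{\Phi_k}\le\vartheta\|g\|_{\Phi_k}$. The reproducing property gives
$$(g,v)_{\Phi_k}=\sum_z\alpha_zw(z)^2(u+s)(z)\le0.$$
Since $v-g=wu+(ws-g)$, we obtain
$$\sqrt{1-\vartheta^2}\,\|v\|_{\Phi_k}+\vartheta\|g\|_{\Phi_k}\le\big(\|v\|_{\Phi_k}^2+\|g\|_{\Phi_k}^2\big)^{1/2}\le\|v-g\|_{\Phi_k}\le\|wu\|_{\Phi_k}+\vartheta\|g\|_{\Phi_k}.\qquad\square$$

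**Theorem 3.2.** *Assume A1 and A2, and let $\kappa=1/(2C_0)$. Suppose that two runs of a scheme receive the same data, except that on level $k$ the datum at one site $z\in X_k$ is changed by $t$. Then the outputs satisfy, for every $x_0\in\mathbb R^d$,*
$$\|f_n-\tilde f_n\|_{L^2(B(x_0,\sqrt d\,\eta_k))}\le C|t|\,\Lambda^{n-k}\,\bar\nu^{\tau}\eta_k^{d/2}\,e^{-\kappa|x_0-z|/\eta_k}, \tag{5}$$
*where $C$ depends only on $\Phi$ and $\mu$.*

*Proof.* Let $\Delta$ denote the difference between the two runs. Subgradients are monotone, so (3) gives, on every level $l$,
$$\Delta\alpha_{z'}\,\big(\Delta y_{z'}-\Delta f_l(z')\big)\ge0,\qquad z'\in X_l. \tag{6}$$
Take $w(x)=e^{b\cdot(x-z)}$, where $|b|=\kappa/\eta_k$ and $b$ points from $z$ towards $x_0$.

Fix $\varphi\in C_c^\infty(B(0,1))$ with $\varphi(0)=1$, and put $g=t\varphi(\bar\nu(\cdot-z)/\eta_k)$. Then $g$ agrees with $\Delta y$ on $X_k$, and scaling gives $\|wg\|_{\Phi_k}\le C|t|\bar\nu^\tau\eta_k^{d/2}$.

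On level $k$ we have $\Delta f_k=\Delta s_k$. By (6), Lemma 3.1 applies with $u=-g$ and $s=\Delta s_k$. Hence $\|w\Delta f_k\|_{\Phi_k}\le3\|wg\|_{\Phi_k}$.

On a level $l>k$ we have $\Delta y=0$. Lemma 3.1 applies with $u=\Delta f_{l-1}$, $s=\Delta s_l$ and $\vartheta\le\mu^{l-k}/2$. Together with (2), it gives
$$\|w\Delta f_l\|_{\Phi_l}\le\Lambda\,(1-\mu^{2(l-k)}/4)^{-1/2}\,\|w\Delta f_{l-1}\|_{\Phi_{l-1}}.$$
The infinite product of the factors $(1-\mu^{2j}/4)^{-1/2}$ converges. Finally, $\|\cdot\|_{L^2(\mathbb R^d)}\le c_2^{1/2}\|\cdot\|_{\Phi_n}$, and $w\ge ce^{\kappa|x_0-z|/\eta_k}$ on the ball in (5). □

## 4. Multiscale method with noisy observation data

We measure the noise by its Hellinger modulus
$$\mathcal H(t)=\sup_{|u|\le t}\int\Big(\sqrt{\pi(v-u)}-\sqrt{\pi(v)}\Big)^2dv .$$
For $N(0,\sigma^2)$ noise, $\mathcal H(t)\le t^2/(4\sigma^2)$. For noise uniform on $[-\delta,\delta]$, $\mathcal H(t)\le t/\delta$.

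We allow the best of $K$ schemes to be selected with knowledge of both the data and the target. Put
$$J=\lceil20\log(2K)\rceil,\qquad L=\log(nJ\bar\nu)+n\log\Lambda. \tag{7}$$

**Theorem 4.1.** *Assume A1–A3 and let $\beta>d/2$. There is $c_*>0$, depending only on $\Omega,\Phi,\mu,\beta$, with the following property. Let any $K$ schemes be given, and let*
$$0<t\le c_*J^{-\beta/d},\qquad ML^d\,\mathcal H(2t)\le c_*.$$
*Then there is $f\in C_c^\infty(\Omega)$ with $\|f\|_{H^\beta(\Omega)}\le1$ such that, with probability at least $1/16$, all $K$ schemes satisfy*
$$\|f-f_n\|\ge c_*t.$$

*Proof.* **Step 1: targets.** Divide a fixed cube in $\Omega$ into $\lceil J^{1/d}\rceil^d$ congruent cubes and keep $J$ of them. Let $P_i$ be the concentric cube of half the side in the $i$th one, so that $|P_i|\asymp1/J$. Let $\varphi_i$ be a rescaled copy of a fixed smooth bump, supported in the interior of the $i$th cube, with $0\le\varphi_i\le1$ and $\varphi_i=1$ on $P_i$. For $\theta$ uniform on $\{-1,1\}^J$ and independent of $\xi$, put
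$$f_\theta=t\sum_i\theta_i\varphi_i.$$
Then $\|f_\theta\|_{H^\beta}\le CtJ^{\beta/d}\le1$ if $c_*$ is small.

Let $\iota=\iota(\theta,\xi)$ be the first scheme with the smallest error, and let $f_n$ be its output. Choose points $x_i$ uniformly in $P_i$, independently of each other and of $(\theta,\xi)$.

**Step 2: the relevant observations.** For each $k$, partition $P_i$ into its largest dyadic subcubes of side at most $\eta_k$, allowing $P_i$ itself. Let $Q_k(x)$ be the cell containing $x$. These partitions are nested, and $\eta_k^d/|Q_k(x)|\le CJ$.

With $D\ge1$ to be chosen, define
$$U_k(x)=\{z:\operatorname{dist}(z,Q_k(x))\le D\eta_k\},\qquad \mathcal S=\bigcup_{i=1}^J\bigcup_{k=1}^n\big(X_k\cap U_k(x_i)\big).$$
For fixed $z$ and $k$,
$$\sum_i\mathbb P\big(z\in U_k(x_i)\big)\le\sum_i\frac{|P_i\cap B(z,(D+\sqrt d)\eta_k)|}{|P_i|}\le CJD^d\eta_k^d.$$
Therefore
$$\mathbb E|\mathcal S|\le CJD^dM. \tag{8}$$
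Remove the signal outside $\mathcal S$, by setting $\tilde y_z=y_z$ on $\mathcal S$ and $\tilde y_z=\xi_z$ on $X\setminus\mathcal S$. Let $\tilde f_n$ be the output of scheme $\iota$ for the data $\tilde y$.

**Step 3: the remaining signal has little effect.** Fix $\theta$, $\xi$, an index $i$, and all $x_{i'}$ with $i'\ne i$. This also fixes $\iota$.

The sets $U_l(x_i)$ decrease with $l$. So a site of $X_k$ lying in $U_l(x_i)$ for some $l>k$ already lies in $X_k\cap U_k(x_i)$. Consequently $\tilde y|_{X_k}$ depends on $x_i$ only through $Q_k(x_i)$.

Let $F^{(k)}$ be the output when levels $1,\dots,k$ receive $\tilde y$ and the later levels receive $y$. Then $F^{(0)}=f_n$ and $F^{(n)}=\tilde f_n$. As $x_i$ ranges over one cell $Q$ of level $k$, the functions $F^{(k-1)}$ and $F^{(k)}$ do not change. Their inputs differ only on level $k$, by at most $t$, at sites farther than $D\eta_k$ from $Q$.

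Change these data one at a time and apply (5). A ball of radius $m\eta_k$, $m\ge1$, contains at most $C(m\bar\nu)^d$ sites of $X_k$. Summing over the sites and using the Cauchy–Schwarz inequality, we get
$$\frac1{|Q|}\int_Q|F^{(k)}-F^{(k-1)}|\le Ct\,\Lambda^n\bar\nu^{\tau+d}J^{1/2}e^{-\kappa D/2}.$$
Average over the cells and sum over $k$. Since $L\ge1$, the choice $D=C_1L$ with a sufficiently large constant $C_1$ yields
$$\mathbb E\,|f_n(x_i)-\tilde f_n(x_i)|\le t/8,\qquad i=1,\dots,J. \tag{9}$$

**Step 4: the relevant observations carry little information.** The values $\tilde f_n(x_i)$ are functions of
$$\mathcal T=\big((x_i)_i,\ \iota,\ y|_{\mathcal S},\ \xi|_{X\setminus\mathcal S}\big).$$
Given the $x_i$, the last component is independent of $(\theta,y|_{\mathcal S})$. Given $\theta$, the $y_z$ are independent. The mutual information therefore satisfies
$$I(\theta;\mathcal T)\le\log K+\mathbb E\sum_{z\in\mathcal S}I(\theta;y_z).$$
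Each $y_z$ depends on at most one $\theta_i$. Its two conditional densities $\pi_\pm$ differ by a shift of at most $2t$. Bounding relative entropy by the $\chi^2$-divergence gives
$$I(\theta;y_z)\le\frac12\int\frac{(\pi_+-\pi_-)^2}{\pi_++\pi_-}\le\mathcal H(2t).$$
By (8) and the hypothesis on $t$, we have $I(\theta;\mathcal T)\le J/10$ if $c_*$ is small.

Let $\bar p$ be the average over $i$ of the probability that the sign of $\tilde f_n(x_i)$ differs from $\theta_i$, with zero counted as positive. Independence of the $\theta_i$ gives $\sum_iI(\theta_i;\mathcal T)\le I(\theta;\mathcal T)$. Fano's inequality and concavity of the binary entropy $H_2$ then give
$$H_2(\bar p)\ge\log2-\tfrac1{10}>H_2(\tfrac14).$$
Hence $\bar p\ge1/4$.

**Step 5: conclusion.** A wrong sign implies $|\tilde f_n(x_i)-f_\theta(x_i)|\ge t$. By (9), the variable
$$G=\frac1J\sum_i\frac1{|P_i|}\int_{P_i}\min\{|f_n-f_\theta|,t\}$$
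has mean at least $t/4-t/8=t/8$. Since $G\le t$, it follows that $\mathbb P(G\ge t/16)\ge1/16$. This remains true conditionally on at least one value of $\theta$. Finally, $G\le C\|f_n-f_\theta\|$. □

Taking $K=1$ gives the announced relation between accuracy and cost.

**Corollary 4.2.** *Assume A1–A3, let $\beta>d/2$, and define $L$ by (7) with $K=1$. Every scheme satisfies*
$$\sup_{\|f\|_{H^\beta}\le1}\mathbb E\|f-f_n\|^2\ge
\begin{cases}
c\min\{1,\sigma^2/(ML^d)\}&\text{for }N(0,\sigma^2)\text{ noise},\\[2pt]
c\min\{1,\delta^2/(ML^d)^2\}&\text{for noise uniform on }[-\delta,\delta],
\end{cases}$$
*with $c=c(\Omega,\Phi,\mu,\beta)>0$.*

*In particular, assume A4 and Gaussian noise, with $\nu,c_q,\sigma$ fixed and $n\ge2$. Then the lower bound is $c/n^{d+1}$. If also $\Phi\ge0$ and $\mu\le\mu_0$, it is $c/(n\log^dn)$.*

Suppose that $\Lambda=1$ and that $n$ and $\bar\nu$ grow at most polynomially in $N$. Then a mean squared error of order $N^{-a}$, $a>0$, under Gaussian noise forces $M\ge cN^a/\log^dN$. Thus an algebraic rate requires an algebraic evaluation cost at a typical point.

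## 5. Multiscale SVR method with Gaussian noise

Throughout this section A1–A4 hold, the noise is $N(0,\sigma^2)$ with $\sigma>0$, and Algorithm 1 is the SVR method. Unless stated otherwise, constants may depend on $\Omega,\Phi,\mu,\nu,c_q,\sigma$.

For a vector or function on $X_k$ put $|v|_k^2=N_k^{-1}\sum_{z\in X_k}v_z^2$. Write
$$s_k=N_k^{-1}\sum_za_z\Phi_k(\cdot-z),\qquad A=N_k^{-1}[\Phi_k(z-z')]_{z,z'},\qquad \Gamma_k=\frac1{2\gamma_k},$$
and let $r=(y-f_{k-1})|_{X_k}$. Condition (3) becomes
$$a_z\in\Gamma_k\,\partial|\cdot|_{\epsilon_k}\big((r-Aa)_z\big). \tag{10}$$
Equivalently, $a=a(r)$ minimizes $\frac12a^TAa-r^Ta+\epsilon_k\sum_z|a_z|$ over $[-\Gamma_k,\Gamma_k]^{N_k}$.

We also use the following standard estimate, valid for $0<\lambda\le1$:
$$|u|_k\le C\lambda^{-d/2}\big(\|u\|+(\lambda h_k)^\tau\|u\|_{H^\tau(\Omega)}\big). \tag{11}$$
To obtain it, extend $u$ by Stein's operator [17], which is bounded on both $L^2$ and $H^\tau$. Then apply the rescaled Sobolev embedding on the disjoint balls $B(z,\lambda h_k/(2c_q))$.

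**Lemma 5.1.** *The eigenvalues of $A$ lie in an interval $[c,C]$ with $c>0$, independently of $k$. For every coefficient vector $a$, the function $s=N_k^{-1}\sum_za_z\Phi_k(\cdot-z)$ satisfies*
$$\|s\|\asymp|a|_k,\qquad h_k^\tau\|s\|_{H^\tau}\le C|a|_k. \tag{12}$$
*The solutions of (10) for two triples $(r,\epsilon,\Gamma)$ and $(\tilde r,\tilde\epsilon,\tilde\Gamma)$ satisfy*
$$|a-\tilde a|_k\le C\big(|r-\tilde r|_k+|\epsilon-\tilde\epsilon|+|\Gamma-\tilde\Gamma|\big). \tag{13}$$

*Proof.* The absolute row sums of $A$ are bounded, which gives the upper eigenvalue bound. Interpolate $a$ by a sum $g$ of disjoint bumps of radius $h_k/(2c_q)$. Then $\|g\|_{\Phi_k}\le C|a|_k$, so
$$|a|_k^2=(s,g)_{\Phi_k}\le C\|s\|_{\Phi_k}|a|_k.$$
Since $\|s\|_{\Phi_k}^2=N_k^{-1}a^TAa$, the lower eigenvalue bound follows, and so do the upper bounds in (12). By (11),
$$c|a|_k\le|s|_k\le C\lambda^{-d/2}\|s\|+C\lambda^{\tau-d/2}|a|_k.$$
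A small fixed $\lambda$ completes the proof of (12).

For (13), let $\varsigma=1/\|A\|_2$. The vector $a$ is the fixed point of $a\mapsto\Pi(a-\varsigma(Aa-r))$, where $\Pi$ soft-thresholds each entry at $\varsigma\epsilon$ and then clips it at $\pm\Gamma$. This map is a contraction, uniformly in $k$, and is Lipschitz in $(r,\epsilon,\Gamma)$. □

### 5.1. A posteriori parameter choices

The next result covers the discrepancy principle, cross-validation and every other rule for choosing the parameters. The sets $X_k$ may be nested.

**Theorem 5.2.** *Fix $h_1$ and $\beta>d/2$, and put $m=\max\{2\beta/d,(d+1)/2\}$. For all large $n$ there is $f\in C_c^\infty(\Omega)$ with $\|f\|_{H^\beta}\le1$ such that*
$$\mathbb P\Big(\inf_{\epsilon_k\ge0,\ \gamma_k>0,\ k\le n}\|f-f_n\|\ge cn^{-m}\Big)\ge\frac1{20}.$$
*Here $c>0$ is independent of $n$.*

*Proof.* We have $N\le e^{Cn}$. So, uniformly over $\|f\|_{H^\beta}\le1$, the event $\max_z|y_z|\le e^n$ has probability tending to $1$.

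On this event, (11)–(13) give
$$|a^{(k)}|_k\le C|r^{(k)}|_k\le Ce^n+C\sum_{l<k}|a^{(l)}|_l,$$
where superscripts indicate the level. Hence all entries of all $a^{(k)}$ and $r^{(k)}$ are bounded by some $Y=e^{Cn}$, whatever the parameters. Replacing $\epsilon_k$ and $\Gamma_k$ by their minima with $Y$ therefore does not change the output.

By the same recursion for differences, the map from $(\epsilon_k,\Gamma_k)_{k\le n}$ to $f_n\in L^2(\Omega)$ has Lipschitz constant at most $e^{Cn}$. Thus a deterministic grid in $[0,Y]^{2n}$ with $K\le e^{Cn^2}$ points reproduces every output to within $e^{-n}$.

Apply Theorem 4.1 to this grid. We have $J\le Cn^2$ and $ML^d\le Cn^{d+1}$, so $t=cn^{-m}$ is admissible. □

### 5.2. Lower bound for each individual target

From now on the sets $X_k$ are pairwise disjoint. We write $\mathbb E_{k-1}$ for the expectation conditional on the noise of the first $k-1$ levels.

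**Theorem 5.3.** *Let the $X_k$ be pairwise disjoint and fix $\bar\epsilon\ge0$. There is $c>0$ such that, for every $f\in H^\tau(\Omega)$ and all deterministic sequences $\gamma_k\in(0,\infty)$ and $\epsilon_k\in[0,\bar\epsilon]$,*
$$\limsup_{n\to\infty}\ n\,\mathbb E\|f-f_n\|^2\ge c .$$
*If $\mathbb E\|f-f_n\|^2\to0$, the same bound holds for the lower limit.*

*Proof.* Put $R_k=\mathbb E\|e_k\|^2$, $S_k=\mathbb E\|s_k\|^2$ and $t_k=\min\{1,\Gamma_k\}$. On level $k$ we have $r=\xi+e_{k-1}|_{X_k}$, and $\xi$ is independent of $e_{k-1}$.

*The noise added by one step.* For each $z$, the event $|r_z|\ge\epsilon_k+1$ has probability at least $\mathbb P(\xi_z\ge\bar\epsilon+1)$. On this event, (10) shows that $|a_z|=\Gamma_k$ or $|(Aa)_z|\ge1$. Summing over $z$ and using Lemma 5.1, we get
$$S_k\ge ct_k^2. \tag{14}$$

*The mean of one step.* The map $r\mapsto a(r)$ is odd, Lipschitz and piecewise affine. Almost everywhere its Jacobian is $(A_{II})^{-1}$ padded with zeros, where $I=\{z:0<|a_z|<\Gamma_k\}$. So the Jacobian is positive semidefinite and is bounded above by $C\operatorname{diag}(\mathbf 1_I)$. Its diagonal entries on $I$ are at least $c$.

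For $r=\xi+v$ with any fixed vector $v$, Gaussian integration by parts gives
$$c\,\mathbb P(z\in I)\le\mathbb E\,\frac{\partial a_z}{\partial r_z}=\sigma^{-2}\,\mathbb E[\xi_za_z]\le\Gamma_k/\sigma.$$
The expected Jacobian therefore has norm at most $Ct_k$. Since $\mathbb Ea(\xi)=0$, we conclude that
$$\|\mathbb E_{k-1}s_k\|\le Ct_k|e_{k-1}|_k. \tag{15}$$

*The recursion.* Let $T_k=\mathbb E|e_{k-1}|_k^2$. Expanding $\|e_{k-1}-s_k\|^2$ and using (14) and (15) gives
$$R_k\ge R_{k-1}+S_k-C\sqrt{S_kR_{k-1}T_k}\ge(1-C_2T_k)R_{k-1}+S_k/2. \tag{16}$$
Put $\varrho=\mu^\tau$. By (11) with $\lambda=1$, by (12), and since $S_l\le2R_l+2R_{l-1}$,
$$T_k\le C\varrho^k\|f\|_{H^\tau}^2+C\sum_{l=0}^{k-1}\varrho^{k-l}R_l. \tag{17}$$

If $R_n\not\to0$, the upper limit in the theorem is infinite. Otherwise $T_k\to0$, so $1-C_2T_k\ge\varrho^{1/2}$ for all $k\ge k_0$. By (16), $R_k>0$ for these $k$, and $R_l\le\varrho^{-(k-1-l)/2}R_{k-1}$ for $k_0\le l<k$. Inserting this in (17) gives
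$$T_k\le C_3R_{k-1}+C'\varrho^k.$$
Only $C'$ depends on the target and the parameter sequence. A second use of (16) yields
$$\frac1{R_k}\le\frac{1+C''\varrho^k}{R_{k-1}}+\varrho^{-1/2}C_2C_3,\qquad k>k_0.$$
As $\sum_k\varrho^k<\infty$, it follows that $\limsup_n1/(nR_n)\le\varrho^{-1/2}C_2C_3$. □

### 5.3. A parameter choice that attains the bound

The regularization parameters in [8] tend to zero geometrically. Under Gaussian noise, the optimal order is reached by letting them grow linearly.

**Theorem 5.4.** *Let the $X_k$ be pairwise disjoint, and let $\Phi\ge0$, $\nu\ge\nu_0(\Phi)$, $\beta>d/2$ and $\epsilon_k\in[0,\bar\epsilon]$. There are $\gamma,C>0$, independent of $\nu$, $h_1$ and $n$, such that the choice $\gamma_k=\gamma k$ gives*
$$\sup_{\|f\|_{H^\beta}\le1}\ \sup_{x\in\Omega}\ \mathbb E|f(x)-f_n(x)|^2\le C\Big(\frac1{\nu^dn}+\frac1{n^2}\Big).$$

*Proof.* No constant in this proof depends on $\nu$. Write $\Gamma_k=\Gamma/k$. Fix $x\in\Omega$ and a level $k$, and put
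$$w_z=N_k^{-1}\Phi_k(x-z)\ge0,\qquad W=\sum_zw_z.$$
Choose $r_0$ with $\Phi\ge\Phi(0)/2$ on $B(0,r_0)$, and let $\nu_0=2/r_0$. The cone condition and A4 show that $B(x,r_0\eta_k)$ contains at least $c\nu^d$ sites, while $B(x,\eta_k)$ contains at most $C\nu^d$. Hence
$$c\le W\le C,\qquad \sum_zw_z^2\le C\nu^{-d}.$$

Both $\Phi$ and $f$ are Hölder continuous with some exponent $\upsilon>0$. On level $l$ the coefficients satisfy $|a_z|\le\Gamma_l$, so
$$\|s_l\|_\infty\le C\Gamma_l,\qquad |s_l(x)-s_l(z)|\le C\Gamma_l\,(|x-z|/\eta_l)^{\upsilon}.$$
Put $u=e_{k-1}(x)$. Whenever $w_z\ne0$,
$$|e_k(z)-u|\le C\mu^{\upsilon k}+C\sum_{l\le k}\Gamma_l\,\mu^{\upsilon(k-l)}\le\Delta_k:=C_\Gamma/k.$$

Let $\psi(v)=\operatorname{sgn}(v)\mathbf 1_{\{|v|>\epsilon_k\}}$ and $g(v)=\mathbb E\psi(\xi_z+v)$. The function $g$ is odd and increasing. Uniformly in $\epsilon_k\le\bar\epsilon$, it is Lipschitz and satisfies $|g(v)|\ge c\min\{|v|,1\}$.

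By (10), $e_k(x)=u-\Gamma_kZ$, where $|Z|\le C$ and, almost surely,
$$\sum_zw_z\psi(\xi_z+u-\Delta_k)\le Z\le\sum_zw_z\psi(\xi_z+u+\Delta_k).$$
Given the earlier levels, both bounds are sums of independent terms. Thus
$$|\mathbb E_{k-1}Z-Wg(u)|\le C\Delta_k,\qquad \mathbb E_{k-1}Z^2\le C\big(\nu^{-d}+\min\{u^2,1\}+\Delta_k^2\big). \tag{18}$$

Let $V(u)=\cosh u-1$. Then $V(u)\ge u^2/2$ and $|\sinh u|\le\sqrt{2V(u)}+V(u)$. Moreover $Wg(u)\sinh u\ge c_3V(u)$, with $c_3>0$ independent of $\Gamma$. Fix $\Gamma=5/c_3$. Taylor's formula gives
$$V(u-\Gamma_kZ)\le V(u)-\Gamma_kZ\sinh u+Ck^{-2}Z^2\,(1+V(u)).$$
Take conditional expectations and use (18) together with $Ck^{-2}\sqrt V\le V/k+C'k^{-3}$. This gives
$$\mathbb E_{k-1}V(e_k(x))\le\Big(1-\frac4k+\frac C{k^2}\Big)V(e_{k-1}(x))+C\Big(\frac1{\nu^dk^2}+\frac1{k^3}\Big).$$
The first factor is at most $1-3/k$ beyond a fixed level $k_0\ge3$. Up to that level, $|e_k(x)|$ is bounded deterministically. Iteration gives
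$$\mathbb EV(e_n(x))\le Cn^{-3}\Big(1+\sum_{k\le n}(\nu^{-d}k+1)\Big),$$
which proves the claim. □

For $n\ge\nu^d$ the bound of Theorem 5.4 is $C/M$. So the Gaussian bound of Corollary 4.2 is sharp up to the factor $L^d$. Under their common hypotheses, Theorems 5.3 and 5.4 show that the best mean squared error of multiscale SVR with bounded cut-offs has exact order $1/n\asymp1/\log N$. We have not removed the factor $L^d$ for general convex losses, and we do not claim that the exponent in Theorem 5.2 is optimal.
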